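# On the Error Floor of the Distributed Block Proximal Method under General Block Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** With i.i.d. blocks and a constant stepsize, the Distributed Block Proximal Method solves nonsmooth strongly convex problems up to an error proportional to the stepsize. This paper quantifies the additional error caused by other block selection rules. We consider Euclidean proximal steps, bounded subgradients, and agents that share the stepsize, the initial point and the block sequence. The error is averaged over time and maximized over problems of arbitrary dimension. We show that it is governed by a *half derivative* in time of the conditional sampling probabilities. Up to logarithmic factors, the additional error of every rule is at least the square of the mean half derivative. If the probabilities are bounded away from zero, it is at most the square of a uniform version of the same quantity. For such probabilities, a drift of amplitude $\varepsilon$ and speed $\theta\le\varepsilon$ costs $\varepsilon\theta$ in the worst case, again up to logarithms. Moreover, every rule whose expected deviation from equal block counts is at most $\Delta\ge1$ pays at least order $\Delta^{-4}$. For small stepsizes, shuffling long epochs attains this bound up to logarithms. Constants depend on the number of blocks, the network and the lower bound on the probabilities.

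## 1 Introduction

This paper is concerned with the order in which blocks are updated when a network of agents minimizes a nonsmooth, nonseparable, strongly convex function. Farina and Notarstefano [1], [2] analyzed their Distributed Block Proximal Method with i.i.d. blocks and obtained a residual error proportional to the stepsize. In practice, blocks are often shuffled, their counts are balanced, or their probabilities change over time. We ask how much accuracy this costs.

The centralized analyses of block subgradient methods in [3]–[5] also rely on random block sampling. Cyclic, essentially cyclic and Markovian rules have been studied when the blocks are coupled only through a smooth term [6]–[8]. There, the rule affects the speed of convergence but not the limiting accuracy. Exact block minimization is known to stall on nonsmooth nonseparable functions [9], but it does so under every rule. The order of the data, as opposed to the blocks, is studied in [10]. We are not aware of matching upper and lower bounds on the error that a block rule induces in the nonsmooth case.

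Let $p(t)$ be the conditional law of the block chosen at time $t$. Let $d(j)$ be the mean size of $p(t+j)-p(t)$, and let $\bar d(j)$ be its largest conditional root mean square. Define the half derivatives
$$
D=\sum_{j\ge1}j^{-3/2}d(j),\qquad \bar D=\sum_{j\ge1}j^{-3/2}\bar d(j).
$$
Let $\mu\le1/2$ be the product of the stepsize and the strong convexity modulus, and let $\mathcal E(\mu)$ be the normalized worst-case long-run error. For the Euclidean method with a shared block sequence, defined in Section 3, we prove the following bounds, stated here up to logarithmic factors.

- Every rule satisfies $\mathcal E(\mu)\gtrsim\mu+D^2$. If the probabilities are bounded away from zero, then $\mathcal E(\mu)\lesssim\mu+\bar D^2$ (Theorem 3).
- Among the latter rules, those with a given regular modulus of continuity $\omega$ have worst-case error $\mu+\max_j\omega(j)^2/j$ (Corollary 1).
- Every rule with expected imbalance at most $\Delta\ge1$ has error at least of order $\mu+\Delta^{-4}$. Shuffled epochs of length $K\le1/\mu$ have imbalance at most $\sqrt K$ and error $\mu+K^{-2}$, so they are optimal (Corollary 2).

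The main step is to show that the averaged iterate is Hölder continuous in time with exponent $1/2$, even when the sampling is biased. The bias is then a discrete Stieltjes integral against this path, and can be bounded as in Young's theory [11]. We also use the inverse-probability weights of [1]–[3] and the suffix-averaging argument of Shamir and Zhang [12], applied with high probability in the spirit of [13]. The hard instances are maxima of simple functions, in the tradition of [14]. They make the iterates simulate an automaton that forecasts the next blocks.

## 2 Set-up and preliminaries

### 2.1 Notation, definitions and preliminary results

Vector norms are Euclidean, and $x_\ell$ is the $\ell$-th of the $B\ge2$ blocks of $x$. We write $[s,t)=\{s,\dots,t-1\}$ and $L(x)=\ln(e+1/x)$. For uniformly bounded random variables $Y_t\ge0$, let
$$
\operatorname{av}[Y_t]=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Y_t].
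$$
This functional is subadditive and shift invariant, and it satisfies Hölder's inequality. For a sequence $v$ and an interval $I$, let
$$
S_0(v,I)=\sum_{\substack{s,t\in I\\ s<t}}\frac{\|v_t-v_s\|}{(t-s)^{3/2}},\qquad
M_0(v,I)=\sum_{\substack{s,t\in I\\ s<t}}\frac{\|v_t-v_s\|^2}{(t-s)^{2}} .
$$
The Cauchy–Schwarz inequality gives
$$
S_0(v,I)^2\le |I|\,(1+\ln|I|)\,M_0(v,I).\tag{1}
$$

We use two results of Hoeffding [15]. First, a centered variable with $|Y|\le b$ satisfies $\mathbb E e^{\lambda Y}\le e^{\lambda^2b^2/2}$. In particular, a sum of $K$ martingale differences bounded by $1$ has fourth moment $O(K^2)$. Second, the mean of $j$ draws without replacement from a population in $[0,1]$ falls at least $s$ below the population mean with probability at most $e^{-2js^2}$.

The first lemma is a discrete inequality of Young type.

**Lemma 1.** *Let $v_r$, $r\in I=[s,t)$, be real numbers with mean $v_I$. Let $F_s,\dots,F_t$ satisfy $|F_r-F_{r'}|\le h\sqrt{|r-r'|}$. Then*
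$$
\Big|\sum_{r\in I}v_r(F_{r+1}-F_r)-v_I(F_t-F_s)\Big|\le5h\,S_0(v,I).
$$

*Proof.* Split $I$ recursively, down to singletons, into halves whose sizes differ by at most one. For an interval $J$, let $F(J)$ be the increment of $F$ across $J$. The expression to be bounded is the sum, over all splits $J=J_1\cup J_2$, of
$$
(v_{J_1}-v_J)F(J_1)+(v_{J_2}-v_J)F(J_2).
$$
Since $|J_1||J_2|\ge2|J|^2/9$, this term has absolute value at most
$$
h\sqrt{|J|}\,|v_{J_1}-v_{J_2}|\le\frac{9h}{2|J|^{3/2}}\sum_{r\in J_1,\,r'\in J_2}|v_r-v_{r'}|.
$$
Each pair $r<r'$ is separated by exactly one split, and for that split $r'-r\le|J|$. ∎

The second lemma is the argument of [12].

**Lemma 2.** *Let $b-a\le K$ and $A\ge1$. Suppose that $|\phi_{r+1}-\phi_r|\le1$ for $r\in[a,b)$, and that $\sum_{r\in[s,t)}(\phi_r-\phi_s)\le A(t-s)$ whenever $a\le s<t\le b$. Then $\phi_t\le\phi_s+3A(1+\ln K)$ whenever $a\le s\le t\le b$.*

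*Proof.* Fix $t$ and, for $s<t$, let $\sigma_s$ be the mean of $\phi$ on $[s,t)$. Then $\sigma_s\le\phi_s+A$. For $s<t-1$,
$$
\sigma_{s+1}-\sigma_s=\frac{\sigma_s-\phi_s}{t-s-1}\le\frac{A}{t-s-1}.
$$
Hence $\phi_t\le1+\sigma_{t-1}\le1+\phi_s+A+A(1+\ln K)$. ∎

The third lemma bounds the fluctuations of a bounded process by its size and its drift.

**Lemma 3.** *Let $s_t\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $\operatorname{av}[|s_t|]\le a$ with $a>0$, and that $\operatorname{av}[|\mathbb E[s_{t+1}\mid\mathcal F_t]-s_t|]\le b$. Then*
$$
\operatorname{av}[|s_{t+j}-s_t|]^2\le6abj\ln(1+1/a)\qquad\text{for all }j\ge1 .
$$

*Proof.* The function $\eta(s)=(a+|s|)\ln(1+|s|/a)-|s|$ satisfies $\eta''(s)=1/(a+|s|)$, and $|\eta'|\le\ln(1+1/a)$ on $[-1,1]$. Thus
$$
\frac{(s_{t+j}-s_t)^2}{2(a+|s_t|+|s_{t+j}|)}\le\eta(s_{t+j})-\eta(s_t)-\eta'(s_t)(s_{t+j}-s_t).
$$
Take expectations and average over $t$. The differences of $\eta$ telescope. By the tower property, the last term contributes at most $bj\ln(1+1/a)$. The claim follows from the Cauchy–Schwarz inequality, since $\operatorname{av}[a+|s_t|+|s_{t+j}|]\le3a$. ∎

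### 2.2 Distributed stochastic optimization set-up

A network of $N\ge1$ agents has to solve
$$
\min_{x\in X}\ f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E[h_i(x;\xi_i)].
$$

**Assumption 1 (Problem structure).** The set $X=X_1\times\dots\times X_B\subset\mathbb R^n$ is nonempty, closed and convex. Each $h_i(\cdot;\xi_i)$ is convex on $\mathbb R^n$, and each $f_i$ is $m$-strongly convex on $X$. Agent $i$ has a measurable oracle $g_i(x;\xi_i)\in\partial h_i(x;\xi_i)$ with $\|g_i(x;\xi_i)\|\le G$ for $x\in X$.

Consequently $\mathbb E[g_i(x;\xi_i)]\in\partial f_i(x)$, each $f_i$ is $G$-Lipschitz on $X$, and $X$ has diameter at most $2G/m$. The minimizer $x^\star$ satisfies $f(x)-f(x^\star)\ge\frac m2\|x-x^\star\|^2$ on $X$.

**Assumption 2 (Communication structure).** The weight matrix $W=(w_{ij})$ is doubly stochastic, has a positive diagonal, and has a strongly connected graph.

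## 3 Distributed Block Proximal Method

A *rule* is an arbitrary random sequence $\ell(0),\ell(1),\dots$ in $\{1,\dots,B\}$. The agents start from a common point of $X$ and use a common stepsize $\alpha$. At time $t$, agent $i$ computes
$$
y_i(t)=\sum_jw_{ij}x_j(t),\qquad \hat x_i(t)=\Pi_X\big(y_i(t)-\alpha g_i(y_i(t);\xi_i(t))\big),
$$
where $\Pi_X$ is the Euclidean projection. It then sets
$$
x_{i,\ell}(t+1)=\begin{cases}\hat x_{i,\ell}(t),&\ell=\ell(t),\\ x_{i,\ell}(t),&\text{otherwise,}\end{cases}
$$
and broadcasts the updated block. This is the method of [1], [2] with Euclidean distance generating functions, all agents awake, and a shared block sequence. For $N=1$ it is the block subgradient method of [3].

**Assumption 3 (Random variables).** The samples $\xi_i(t)$ are independent copies of the $\xi_i$, and they are independent of the rule.

Let $\mathcal F_t=\sigma(\ell(0),\dots,\ell(t-1))$. Define $e_\ell(t)=\mathbb 1\{\ell(t)=\ell\}$ and $p_\ell(t)=\mathbb E[e_\ell(t)\mid\mathcal F_t]$. The half derivatives $D$ and $\bar D$ are built from
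$$
d(j)=\operatorname{av}\big[\|p(t+j)-p(t)\|\big],\qquad
\bar d(j)=\sup_t\ \operatorname{ess\,sup}\ \mathbb E\big[\|p(t+j)-p(t)\|^2\mid\mathcal F_t\big]^{1/2}.
$$
They satisfy $D\le\bar D<4$, and both vanish for i.i.d. rules.

Let $\bar x(t)=\frac1N\sum_ix_i(t)$ and $\mu=\alpha m$. The *error floor* of the rule is
$$
\mathcal E(\mu)=\frac m{G^2}\,\limsup_{T\to\infty}\ \sup\ \frac1T\sum_{t<T}\mathbb E\big[f(\bar x(t))-f(x^\star)\big].
$$
The supremum ranges over all block dimensions, all problems satisfying Assumption 1, and all initial points. By scaling, the floor depends on $\alpha$, $m$ and $G$ only through $\mu$.

## 4 Algorithm analysis and error floor

Assumptions 1–3 are in force from now on, and $0<\mu\le1/2$. Fix a threshold $\pi\in(0,1]$. The symbols $c$ and $C$ denote positive constants that depend only on $B$, $W$ and $\pi$.

In Sections 4.1 and 4.2 we divide $x$ by $\alpha G$ and $f$ by $\alpha G^2$. We may therefore take $\alpha=G=1$ and $m=\mu$.

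### 4.1 Reaching consensus

Write $x_t=\bar x(t)$ and $\delta_t=x_{t+1}-x_t$. Let $\mathbb E_t$ denote conditioning on all blocks and samples before time $t$. Let $V_t$ be the diagonal matrix that multiplies block $\ell$ by
$$
v_\ell(t)=1/\max\{p_\ell(t),\pi\}.
$$
This weight lies in $[1,1/\pi]$ and is a $\pi^{-2}$-Lipschitz function of $p_\ell(t)$. Call time $t$ *degenerate* if $\min_\ell p_\ell(t)<\pi$, and let $\chi_t$ be the indicator of this event. Finally, set $\zeta_t=V_t\delta_t-\mathbb E_t[V_t\delta_t]$.

**Lemma 4.** *One has $\|y_i(t)-x_t\|\le C$, $\|\delta_t\|\le1$ and $\|\zeta_t\|\le2/\pi$. For every $z\in X$ determined by the randomness before time $t$,*
$$
f(x_t)-f(z)+\langle V_t\delta_t,x_t-z\rangle\le C+\langle\zeta_t,x_t-z\rangle+\chi_t\|x_t-z\|.\tag{2}
$$

*Proof.* Let $r_i=y_i(t)-\hat x_i(t)$. Since $y_i(t)\in X$, we have $\|r_i\|\le1$. By Assumption 2, the matrix $W-\frac1N\mathbf 1\mathbf 1^\top$ has spectral norm $\sigma_W<1$. The stacked disagreement in a block changes only when that block is updated. It is then contracted by $\sigma_W$ and perturbed by at most $\sqrt N$. It starts at zero, so its norm never exceeds $\sqrt N/(1-\sigma_W)$. This proves the first bound.

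By double stochasticity, $-\delta_t$ is the restriction of $\bar r=\frac1N\sum_ir_i$ to block $\ell(t)$. This gives the other two bounds.

The projection inequality reads $\langle r_i-g_i,\hat x_i(t)-z\rangle\ge0$, where $g_i$ is the sampled subgradient. Hence
$$
\langle r_i,x_t-z\rangle\ge\langle g_i,y_i(t)-z\rangle-C.
$$
Conditioning, and using convexity and Lipschitz continuity, we obtain
$$
\langle\mathbb E_t\bar r,x_t-z\rangle\ge f(x_t)-f(z)-C.
$$
By Assumption 3, block $\ell$ of $\mathbb E_t[V_t\delta_t]$ equals $-\min\{1,p_\ell(t)/\pi\}\,\mathbb E_t\bar r_\ell$. Thus $\|\mathbb E_t[V_t\delta_t]+\mathbb E_t\bar r\|\le\chi_t$, and (2) follows. ∎

### 4.2 Reaching optimality

Fix a probability vector $\bar p$ and an integer $K\ge1$, and let $\Lambda=1+\ln K$. For a window $I=[a,a+K)$, define
$$
Z(I)=\sum_{t\in I}\chi_t,\qquad M(I)=M_0(p,I)+Z(I),
$$
$$
S(I)=S_0(p,I)+\frac1{\sqrt K}\sum_{t\in I}\|p(t)-\bar p\|+Z(I).
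$$
The next lemma is the regularity estimate. It bounds the squared Hölder constant of the trajectory by the decrease of the cost and the oscillation of the probabilities.

**Lemma 5.** *For every window $I=[a,a+K)$ there is a random variable $H\ge\max\{1,Z(I)\}$ such that*

1. $\|x_t-x_s\|^2\le H(t-s)$ *for* $a\le s<t\le a+K$;
2. $\big|\sum_{t\in I}\langle V_t\delta_t,x_t-x_a\rangle\big|\le CKH$;
3. $\mathbb E H\le4\,\mathbb E[f(x_a)-f(x_{a+K})]+C\Lambda^6(1+\mathbb E M(I))$.

*Proof.* Let $\epsilon=c_0/\Lambda$, where the constant $c_0\in(0,1]$ is chosen in Step 3.

*Step 1: partition.* Cut $I$ into consecutive pieces, from left to right. Each degenerate time forms a piece of its own. Every other piece $P$ is taken as long as possible, subject to containing no degenerate time and satisfying $M_0(p,P)\le\epsilon^2/\Lambda$.

If the last constraint ends a piece, appending the next index raises its $M_0$ above $\epsilon^2/\Lambda$. These enlarged pieces have no pair of indices in common. The number of pieces is therefore at most
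$$
1+2Z(I)+\Lambda\epsilon^{-2}M_0(p,I)\le 2c_0^{-2}\Lambda^3(1+M(I)).\tag{3}
$$
By (1), every subinterval $J$ of a piece satisfies
$$
S_0(v_\ell,J)\le\pi^{-2}\epsilon\sqrt{|J|}.\tag{4}
$$
For a piece $P=[b,b')$, define
$$
H_P=\max_{b\le s<t\le b'}\frac{\|x_t-x_s\|^2}{t-s},\qquad\text{and set}\qquad H=\sum_P(1+H_P).
$$
Then $H\ge\max\{1,Z(I)\}$. Claim 1 follows from
$$
\|x_t-x_s\|\le\sum_P\sqrt{H_P\,|P\cap[s,t)|}\le\sqrt{H(t-s)}.
$$

*Step 2: claim 2.* For any $z$, put $F_{\ell,r}=\|(x_r-z)_\ell\|^2$. Then
$$
2\langle V_r\delta_r,x_r-z\rangle=\sum_\ell v_\ell(r)(F_{\ell,r+1}-F_{\ell,r})-\langle V_r\delta_r,\delta_r\rangle.\tag{5}
$$
Take $z=x_a$. On a piece $P$, Lemma 1 applies to $F_\ell$ with $h=2\sqrt{H_PHK}$. By (4), the sum of (5) over $P$ has absolute value at most $C\sqrt{HK}\sqrt{H_P|P|}+C|P|$. Summing over the pieces and applying Cauchy–Schwarz proves claim 2.

*Step 3: claim 3.* For $a\le s<t\le a+K$, set $\lambda=\epsilon/(t-s)$. Apply Hoeffding's lemma conditionally at each time, and then Markov's inequality. With probability at least $1-e^{-3\Lambda}$,
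$$
\sum_{r\in[s,t)}\langle\zeta_r,x_r-x_s\rangle\le\frac{2\lambda}{\pi^2}\sum_{r\in[s,t)}\|x_r-x_s\|^2+\frac{3\Lambda}{\lambda}.\tag{6}
$$
There are at most $K^2$ pairs $(s,t)$. Hence the event $\mathcal A$ that (6) holds for all of them has probability at least $1-1/K$.

Work on $\mathcal A$. Consider a piece $P=[b,b')$ without degenerate times, and let $b\le s<t\le b'$ and $k=t-s$. Take $z=x_s$. Lemma 1 now applies to $F_\ell$ on $[s,t)$ with $h=2H_P\sqrt k$. Since $F_{\ell,s}=0$ and $v_\ell\ge1$, relations (4) and (5) give
$$
\sum_{r\in[s,t)}\langle V_r\delta_r,x_r-x_s\rangle\ge\tfrac12\|x_t-x_s\|^2-C\epsilon H_Pk-Ck.
$$
The right side of (6) is at most $C\epsilon H_Pk+3\Lambda k/\epsilon$. Summing (2) over $[s,t)$ therefore yields
$$
\tfrac12\|x_t-x_s\|^2+\sum_{r\in[s,t)}\big(f(x_r)-f(x_s)\big)\le Ak,\qquad A=C_1(\epsilon H_P+\Lambda/\epsilon),\tag{7}
$$
where $C_1\ge1$ does not depend on $c_0$.

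By (7), Lemma 2 applies to $\phi_r=f(x_r)$. It gives $f(x_s)\le f(x_b)+3A\Lambda$ and $f(x_{b'})\le f(x_r)+3A\Lambda$. Insert these bounds in (7), for a pair $(s,t)$ attaining $H_P$, to obtain
$$
\tfrac12H_P\le f(x_b)-f(x_{b'})+7A\Lambda.
$$
Choose $c_0=1/(28C_1)$. The term in $H_P$ on the right is then $H_P/4$, and so
$$
H_P\le4\big(f(x_b)-f(x_{b'})\big)+C\Lambda^3.
$$
This also holds for a degenerate piece, which consists of one step of length at most $1$. Summing over the pieces and using (3), we find that on $\mathcal A$
$$
H-4\big(f(x_a)-f(x_{a+K})\big)\le C\Lambda^6(1+M(I)).
$$
Outside $\mathcal A$ the left side is at most $6K$, because $H_P\le|P|$. Taking expectations proves claim 3. ∎

We can now prove the general upper bound. It allows the probabilities to vanish.

**Theorem 1.** *Let $\mu K\le1$. Suppose that every window $I=[a,a+K)$ with $a$ a multiple of $K$ satisfies $\mathbb E M(I)\le M_K$ and $\mathbb E[S(I)^2\mid\mathcal F_a]\le S_K^2$ almost surely. Then*
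$$
\mathcal E(\mu)\le C\,(1+\ln K)^6\,(1+M_K)\Big(\mu+\frac{S_K^2}{K^2}\Big).
$$

*Proof.* Fix such a window, with $H$ given by Lemma 5. Set
$$
R=\|x_a-x^\star\|,\qquad \Gamma=\sum_{t\in I}\big(f(x_t)-f(x^\star)\big).
$$
Let $\bar V$ multiply block $\ell$ by $1/\max\{\bar p_\ell,\pi\}$, and let $Q_t=\frac12\langle\bar V(x_t-x^\star),x_t-x^\star\rangle$.

Sum (2) over $I$ with $z=x^\star$. The terms containing $\zeta_t$ have mean zero. In the remaining terms, write $x_t-x^\star=(x_t-x_a)+(x_a-x^\star)$. By Lemma 5, the first summand contributes at most $CKH+Z(I)\sqrt{HK}$. This is at most $CKH$, since $Z(I)\le\min\{H,K\}$. Hence
$$
\mathbb E\Gamma\le\mathbb E\Big[CKH+Z(I)R-\sum_{t\in I}\langle V_t\delta_t,x_a-x^\star\rangle\Big].
$$
Apply Lemma 1 in each block to $F_t=\langle(x_t)_\ell,(x_a-x^\star)_\ell\rangle$, with $h=R\sqrt H$. The mean of $V_t$ over $I$ differs from $\bar V$ by at most $\frac CK\sum_{t\in I}\|p(t)-\bar p\|$. Replacing $V_t$ by $\bar V$ in the last sum thus costs at most $C\,S(I)R\sqrt H$. Moreover,
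$$
-\langle\bar V(x_{a+K}-x_a),x_a-x^\star\rangle\le Q_a-Q_{a+K}+CKH.
$$
By Assumption 3, $\mathbb E[S(I)^2R^2]\le S_K^2\,\mathbb E R^2$. The Cauchy–Schwarz inequality now gives
$$
\mathbb E\Gamma\le\mathbb E[Q_a-Q_{a+K}]+CK\,\mathbb EH+CS_K\sqrt{\mathbb ER^2}\sqrt{\mathbb EH}.
$$
The last term is at most $\frac{\mu K}8\mathbb ER^2+C\frac{S_K^2}{\mu K}\mathbb EH$. For $t\in I$ we have $R^2\le2\|x_t-x^\star\|^2+2HK$. Strong convexity and $\mu K\le1$ then imply $\frac{\mu K}8R^2\le\frac12\Gamma+KH$. Therefore
$$
\mathbb E\Gamma\le2\,\mathbb E[Q_a-Q_{a+K}]+C\Big(K+\frac{S_K^2}{\mu K}\Big)\mathbb EH.
$$

Insert claim 3 of Lemma 5 and sum over the first $\lceil T/K\rceil$ windows. The differences of $Q$ and of $f$ telescope. They are bounded uniformly over all problems, because $X$ has diameter at most $2/\mu$. Multiply by $\mu/T$ and let $T\to\infty$. ∎

### 4.3 A lower bound for every rule

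For an integer $K\ge1$, let $\kappa_j=\frac1K(1-\frac1K)^{j-1}$ for $j\ge1$, with $0^0=1$. Define
$$
q^K_\ell(t)=\mathbb E\Big[\sum_{j\ge1}\kappa_je_\ell(t+j)\,\Big|\,\mathcal F_t\Big],\qquad
\Phi=\max_\ell\,\sup_{K\ge1}\frac{\operatorname{av}\big[|p_\ell(t)-q_\ell^K(t)|\big]}{\sqrt K}.
$$
Thus $\Phi\in[0,1]$ compares the probability of a block at the next step with its forecast frequency over about $K$ steps.

**Theorem 2.** *For every rule and every network satisfying Assumption 2,*
$$
\mathcal E(\mu)\ge\frac\mu{40}+\frac{\Phi^2}{1152\,B}.
$$

*Proof.* All agents receive the same deterministic function. They then have identical iterates, so it suffices to treat $N=1$. Fix a block $a$ and integers $K,T\ge1$. Set
$$
\gamma=\frac G{4\sqrt B},\qquad\beta=\frac\gamma{3\sqrt K},\qquad b_t=\beta\operatorname{sign}\big(p_a(t)-q^K_a(t)\big).
$$

*Step 1: an automaton.* For $t<T$, the value $b_t$ is the output of a finite automaton that reads the blocks. For instance, one can take as states all words of length at most $T$. Label the states by a cyclic group $\mathbb Z_\nu$, with initial state $0$. Write $\tau(s,\ell)$ for the transition and $b(s)\in[-\beta,\beta]$ for the output.

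A *configuration* is a tuple $k=(k_1,\dots,k_B)$ with $k_\ell=(j_\ell,o_\ell)\in\mathbb Z_\nu\times\mathbb Z_2$. It represents the state $s(k)=\sum_\ell j_\ell$. Put
$$
k_\ell^+=\big(j_\ell+\tau(s(k),\ell)-s(k),\ o_\ell+1\big).
$$
Then $k_\ell^+\ne k_\ell$, and replacing $k_\ell$ by $k_\ell^+$ changes the represented state to $\tau(s(k),\ell)$.

*Step 2: the function.* Let $x_\ell=(z_\ell,u_\ell)\in\mathbb R^{\mathbb Z_\nu\times\mathbb Z_2}\times\mathbb R$ and $u=\sum_\ell u_\ell$. Consider the Huber function
$$
\psi(r)=\max_{|g|\le2\beta}\big(gr-\tfrac12\alpha Kg^2\big).
$$
Its derivative is $\psi'(r)=\operatorname{clip}(r/(\alpha K))$, where $\operatorname{clip}$ is the projection onto $[-2\beta,2\beta]$. Define
$$
f(x)=\frac m2\|x\|^2+\max_k\Big\{\gamma\sum_\ell\big((1-\mu)z_\ell[k_\ell]-z_\ell[k_\ell^+]\big)+\psi\big(u+\alpha K\,b(s(k))\big)\Big\}.
$$
Let $X_\ell$ be the ball of radius $2\gamma/m$ centered at the origin. Every block of a subgradient of the maximum has norm at most $2\gamma$. Hence the subgradients of $f$ on $X$ have norm at most $4\gamma\sqrt B=G$, and Assumption 1 holds. The same bound shows that a step from $X$ stays in $X$, so the projection is inactive.

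*Step 3: the iterates run the automaton.* Say that $x$ *encodes* $k$ if each $z_\ell$ is $\alpha\gamma$ times the basis vector indexed by $k_\ell$. At such a point, the linear part of piece $k$ equals $\alpha\gamma^2(1-\mu)B$. The linear part of any other piece is smaller by at least $\alpha\gamma^2/2$. The Huber terms of two pieces differ by at most $4\alpha K\beta^2=4\alpha\gamma^2/9$. Thus $k$ is the only active piece, and $f$ is differentiable at $x$.

A step in block $\ell$ then turns $z_\ell$ into $\alpha\gamma$ times the basis vector indexed by $k_\ell^+$. Start from the point that encodes the zero configuration and has all $u_\ell=0$. By induction, $x(t)$ encodes the current state of the automaton.

Let $y_t=m\,u_{\ell(t)}(t)$. Since $\psi\ge0$ and $f(x^\star)\le f(0)\le\alpha\gamma^2/18$,
$$
f(x(t))-f(x^\star)\ge\alpha\gamma^2\Big(\frac B2-\frac1{18}\Big)+\frac{y_t^2}{2m}\ge\frac{\alpha G^2}{40}+\frac{y_t^2}{2m}.\tag{8}
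$$

*Step 4: the forecasts displace the iterates.* For $t<T$, put $U_t=u(t)/(\alpha K)$ and $g_t=\operatorname{clip}(U_t+b_t)$. The updates are
$$
u_a(t+1)=u_a(t)-\alpha e_a(t)(g_t+y_t),\qquad U_{t+1}=U_t-\frac{g_t+y_t}K.
$$
Compare them with the linear system
$$
g_t^0=U_t^0+b_t,\qquad U^0_{t+1}=U_t^0-g_t^0/K,\qquad U^0_0=0.
$$
Its solution is $U_t^0=-\sum_{s<t}\kappa_{t-s}b_s$, so $|g_t^0|\le2\beta$. It follows that $g_t-g_t^0$ lies between $0$ and $U_t-U_t^0$. Hence
$$
|U_{t+1}-U^0_{t+1}|\le|U_t-U_t^0|-\frac{|g_t-g_t^0|}K+\frac{|y_t|}K,
$$
and therefore $\sum_{t<T}|g_t-g_t^0|\le\sum_{t<T}|y_t|$. Summing the update of $u_a$ and using $|u_a(T)|\le2\gamma/m$, we get
$$
\sum_{t<T}e_a(t)g_t^0\le2\sum_{t<T}|y_t|+\frac{2\gamma}\mu.
$$
On the other hand, exchanging the order of summation gives
$$
\sum_{t<T}e_a(t)g_t^0=\sum_{t<T}b_t\Big(e_a(t)-\sum_{j=1}^{T-1-t}\kappa_je_a(t+j)\Big).
$$
Extending the inner sums to infinity changes the right side by at most $\beta K$. Since $b_t$ is $\mathcal F_t$-measurable, taking expectations yields
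$$
\beta\sum_{t<T}\mathbb E|p_a(t)-q_a^K(t)|\le2\sum_{t<T}\mathbb E|y_t|+\frac{2\gamma}\mu+\beta K.
$$
Combine this with (8), Jensen's inequality and $\beta^2=G^2/(144BK)$. Let $T\to\infty$, and take the supremum over $a$ and $K$. ∎

**Remark 1.** The hard function depends on the rule and on $\alpha$. For a general rule, its dimension can be exponential in $T$. If a fixed automaton with $\nu$ states computes the signs $b_t$, then one function in dimension $B(2\nu+1)$ works for all $T$. This is the case for the shuffled epochs of Section 5.2.

The next lemma connects forecasts with half derivatives.

**Lemma 6.** *Every rule satisfies $\Phi^2\ge c\,D^2/L(D)^5$, where the right side is $0$ if $D=0$.*

*Proof.* Take any $\varphi\in(0,1]$ with $\varphi\ge\Phi$. Fix a block and omit its index. The definition of $q^K$ gives
$$
\mathbb E[q^K(t+1)\mid\mathcal F_t]-q^K(t)=\tfrac1K\,\mathbb E[q^K(t+1)-p(t+1)\mid\mathcal F_t].
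$$
The mean absolute drift of $q^K$ is therefore at most $\varphi/\sqrt K$. Let $J=\lceil2\log_2(1/\varphi)\rceil$ and write
$$
p=(p-q^1)+\sum_{i=0}^{J-1}\big(q^{2^i}-q^{2^{i+1}}\big)+q^{2^J}.
$$
The first term has mean absolute increments at most $2\varphi$. To the term $q^K-q^{2K}$, apply Lemma 3 with $a=3\varphi\sqrt K$ and $b=2\varphi/\sqrt K$. To the last term, apply it with $a=1$ and $b=\varphi^2$. At lag $j$, each term then has mean absolute increment at most $6\varphi\sqrt{jL(\varphi)}$. Summing over the terms and the blocks,
$$
d(j)\le C\varphi\sqrt j\,L(\varphi)^{3/2}.
$$
Use this bound for $j\le\varphi^{-2}$, and $d(j)\le\sqrt2$ for larger $j$. The result is $D\le C\varphi L(\varphi)^{5/2}$.

If $\Phi=0$, letting $\varphi\to0$ gives $D=0$. Otherwise take $\varphi=\Phi$. Then $D\le C\sqrt\Phi$, so $L(\Phi)\le CL(D)$ whenever $D>0$, and the claim follows. ∎

We now combine the two bounds into the main result.

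**Theorem 3.** *Let Assumptions 1–3 hold and let $0<\mu\le1/2$.*

1. *Every rule satisfies*
$$
\mathcal E(\mu)\ge c\Big(\mu+\frac{D^2}{L(D)^5}\Big).
$$
2. *If $p_\ell(t)\ge\pi$ almost surely for all $\ell$ and $t$, then, for every $\rho\ge\mu+\bar D^2$,*
$$
\mathcal E(\mu)\le C\rho\,L(\rho)^6.
$$

*In particular, if the probabilities are at least $\pi$ and $\bar D$ is at most a fixed multiple of $D$, the error floor equals $\mu+D^2$ up to constant and logarithmic factors.*

*Proof.* Part 1 follows from Theorem 2 and Lemma 6.

For part 2, the conditional Minkowski inequality shows that $\bar d$ is subadditive. Hence
$$
j\,\bar d(j)\le\sum_{i=1}^j\big(\bar d(i)+\bar d(j-i)\big)\le2j^{3/2}\bar D .
$$
Take $K=\max\{1,\lfloor1/\rho\rfloor\}$, so that $\mu K\le1$ and $1/K\le2\rho$. There are no degenerate times. If $K=1$, then $M(I)=0$. Otherwise,
$$
\mathbb EM(I)\le K\sum_{j\ge1}\frac{\bar d(j)^2}{j^2}\le2K\bar D^2\le2.
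$$
By Minkowski's inequality, we may take $S_K=K\bar D+\sqrt{2K}$, whatever the choice of $\bar p$. Then $S_K^2/K^2\le10\rho$, and Theorem 1 completes the proof. ∎

## 5 Examples

In this section $\pi=1/(2B)$ and $\bar p$ is uniform.

### 5.1 Drifting probabilities

Let $\omega:\{1,2,\dots\}\to(0,1/B]$ be nondecreasing, with $\omega(j)/j$ nonincreasing. Let $\mathcal R(\omega)$ be the set of rules that satisfy, almost surely and for all $\ell$, $t$ and $j$,
$$
p_\ell(t)\ge\frac1{2B},\qquad\|p(t+j)-p(t)\|\le\omega(j).
$$

**Corollary 1.** *Let $\rho=\mu+\max_j\omega(j)^2/j$. Then*
$$
c\rho\le\sup_{\mathcal R(\omega)}\mathcal E(\mu)\le C\rho\,L(\rho)^8.
$$
*The lower bound holds already for a rule with independent draws.*

*Proof.* Every rule in $\mathcal R(\omega)$ has
$$
\bar D\le\sum_{j\ge1}j^{-3/2}\min\{1,\sqrt{\rho j}\}\le C\sqrt\rho\,L(\rho).
$$
The upper bound follows from Theorem 3.

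For the lower bound, let $K$ maximize $\omega(K)^2/K$. Draw the blocks independently, with
$$
p_{1}(t)=\frac1B+\frac{\omega(K)}3\cos\frac tK,\qquad p_{2}(t)=\frac1B-\frac{\omega(K)}3\cos\frac tK,
$$
and all other probabilities equal to $1/B$. The increments at lag $j$ are at most $\omega(K)\min\{1,j/K\}\le\omega(j)$, so this rule belongs to $\mathcal R(\omega)$.

The difference $p_1-q_1^K$ is a sinusoid of frequency $1/K$. With $z=e^{\mathrm i/K}$, its amplitude is
$$
\frac{\omega(K)}3\cdot\frac{|1-z|}{|1-z+z/K|}\ge\frac{\omega(K)}9,
$$
because $|1-z|\ge1/(2K)$. Since $|\cos|\ge\cos^2$, its mean absolute value is at least half of its amplitude. Thus $\Phi\ge\omega(K)/(18\sqrt K)$, and Theorem 2 applies. ∎

For $\omega(j)=\min\{\theta j,\varepsilon\}$ with $\theta\le\varepsilon\le1/B$, the worst-case floor is $\mu+\varepsilon\theta$ up to logarithms. The product $\varepsilon\theta$ can be far smaller than both the squared amplitude $\varepsilon^2$ and the variation per step $\theta$.

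For $\omega(j)=\varepsilon\min\{1,(j/K)^h\}$ with $0<h\le1$, the worst-case floor is $\mu+\varepsilon^2K^{-\min\{1,2h\}}$ up to logarithms. Smoother probabilities improve the exponent until $h=1/2$, and no further.

### 5.2 Balanced rules and shuffling

Say that a rule has *imbalance at most $\Delta$* if
$$
\mathbb E\Big|\sum_{s<t}e_\ell(s)-\frac tB\Big|\le\Delta\qquad\text{for all }t\text{ and }\ell.
$$
For a multiple $K$ of $B$, the *$K$-shuffle* divides time into independent epochs of length $K$. Each epoch is a uniformly random arrangement of $K/B$ copies of every block. The case $K=B$ is ordinary random reshuffling.

**Corollary 2.**

1. *Every rule with imbalance at most $\Delta$, where $\Delta\ge1$, satisfies $\mathcal E(\mu)\ge c(\mu+\Delta^{-4})$.*
2. *The $K$-shuffle has imbalance at most $\sqrt K$. If $\mu K\le1$, it satisfies*
$$
c\,(\mu+K^{-2})\le\mathcal E(\mu)\le C(1+\ln K)^{10}(\mu+K^{-2}).
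$$

*Proof.* *Part 1.* Fix a block and omit its index. For any integer $K\ge1$, summation by parts gives $\mathbb E|q^K(t)-1/B|\le2\Delta/K$. Hence
$$
r:=\operatorname{av}\big[|p(t)-1/B|\big]\le\Phi\sqrt K+2\Delta/K.
$$
Consider the martingale sums $Y_t=\sum_{s\in[t,t+K)}(e(s)-p(s))$. They satisfy
$$
\operatorname{av}[|Y_t|]\le2\Delta+Kr\le4\Delta+\Phi K^{3/2}.\tag{9}
$$
They also satisfy $\operatorname{av}[Y_t^4]\le CK^2$ and
$$
\operatorname{av}[Y_t^2]=K\operatorname{av}\big[p(t)(1-p(t))\big]\ge K\Big(\frac1{2B}-r\Big).
$$
Hölder's inequality gives $\operatorname{av}[Y_t^2]^3\le\operatorname{av}[|Y_t|]^2\operatorname{av}[Y_t^4]$. Thus $r\le1/(4B)$ implies $\operatorname{av}[|Y_t|]\ge c_1\sqrt K$, where $c_1>0$ depends only on $B$.

Take $K=\lceil A\Delta^2\rceil$, where $A=A(B)$ is so large that $4\Delta\le c_1\sqrt K/2$ and $2\Delta/K\le1/(8B)$. If $r>1/(4B)$, then $\Phi\sqrt K\ge1/(8B)$. Otherwise, (9) gives $\Phi\ge c_1/(2K)$. In both cases $\Phi\ge c\Delta^{-2}$, and Theorem 2 applies.

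*Part 2.* Within an epoch, each block count is hypergeometric with variance at most $K/4$. This bounds the imbalance, and part 1 gives the lower bound.

For the upper bound, apply Theorem 1 with the epochs as windows. Let $p^{(j)}$ be the value of $p(t)$ when $j$ draws remain in the epoch. It is the vector of block frequencies among those $j$ draws, and it is a martingale as $j$ decreases. The hypergeometric variance formula gives
$$
\mathbb E\|p^{(j)}-\bar p\|^2=\vartheta\Big(\frac1j-\frac1K\Big),\qquad\vartheta=\frac{K(1-1/B)}{K-1}\le1.
$$
Consequently $\mathbb E\|p^{(i)}-p^{(j)}\|^2\le(j-i)/(ij)$ for $i<j$. By Hoeffding's bound, the time with $j$ remaining draws is degenerate with probability at most $Be^{-j/(2B^2)}$. Minkowski's inequality then gives $\mathbb E[Z(I)^2]\le C$. It follows that
$$
\mathbb EM(I)\le C+\sum_{1\le i<j}\frac1{ij(j-i)}\le C,
$$
and, by Minkowski's inequality again,
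$$
\mathbb E[S(I)^2]^{1/2}\le C+\frac1{\sqrt K}\sum_{j=1}^K\frac1{\sqrt j}+\sum_{1\le i<j\le K}\frac1{(j-i)\sqrt{ij}}\le C(1+\ln K)^2.
$$
The epochs are independent, so the last bound also holds conditionally on the past. Theorem 1 completes the proof. ∎

The cyclic rule and ordinary random reshuffling therefore have floors that stay bounded away from zero as the stepsize vanishes. To retain a floor of order $\mu$, as in the i.i.d. case, a rule must allow an imbalance of order at least $\mu^{-1/4}$. For small $\mu$, epochs of length about $\mu^{-1/2}$ achieve this imbalance and, up to logarithms, this floor.

## 6 Conclusions

We bounded the error floor of the Distributed Block Proximal Method from above and below in terms of the half derivative of its sampling probabilities. Up to logarithms, these bounds determine the worst-case cost of drifting probabilities and the optimal trade-off between balance and accuracy.

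The analysis covers Euclidean steps and a block sequence shared by all agents, and we have not optimized the logarithmic powers. We do not claim that $D$ alone determines the floor of every rule, since $D$ and $\bar D$ can differ greatly when the probabilities change in rare bursts. Theorem 1 closes this gap for shuffled epochs. The general bursty case, and the case of uncoordinated rules, are not settled here.
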